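\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\let\hat\widehat
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}

\begin{document}

\title{Tight bounds for the inference of every topological invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
For $d$-dimensional manifolds of reach at least $\tau$, the minimax risk of recovering the homology from $n$ random points is\footnote{The symbol $\approx$ hides constant factors, both in front and in the exponent.}
$$R_n\approx\min\left\{1,\ \frac{1}{\tau^d}\exp(-n\tau^d)\right\}.$$
The upper bound is due to Niyogi, Smale and Weinberger \cite{nsw}. Balakrishnan, Rinaldo, Singh and Wasserman \cite{tight} showed that the prefactor $\tau^{-d}$, which costs a factor $\log(1/\tau)$ in sample size, is necessary. Their example is a coupon collector problem on about $\tau^{-d}$ disjoint spheres. It leaves open whether this price must be paid when the topology is simple, or when one asks for less than the homology.

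We determine the minimax rate of \emph{every} diffeomorphism invariant, over connected manifolds of total Betti number at most $b$, for hypersurfaces and in all ambient dimensions $D\geq 2d+1$. Only two nontrivial rates occur. The parity of the Euler characteristic has risk
$$R_n\approx\min\left\{1,\ \min(b,\tau^{-d})\exp(-n\tau^d)\right\},$$
and so does the signature when the data carry orientations. For bounded $b$ they can be recovered exactly from samples that miss a constant fraction of the manifold. Every invariant that is not a function of these has the rate in the first display, already for bounded $b$. In dimensions two and three we also find the rate of testing between any two given manifolds.
\end{quote}

\section{Introduction}

Fix integers $2\leq d<D$. A \emph{type} is a diffeomorphism class of closed connected $d$-manifolds that embed in $\R^D$. An \emph{invariant} is any function $f$ on the set of types. Examples are the homology, the fundamental group, orientability, and the indicator of being a sphere. Given independent points $X_1,\ldots,X_n$ from a distribution $P$ on an unknown manifold $M$, we ask for the minimax risk
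$$R_n(f)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\tau,b)}P^n\bigl(\hat f\neq f(M)\bigr)$$
and for the sample complexity $n_f(\epsilon)=\min\{n: R_n(f)\leq\epsilon\}$.

\medskip\noindent
{\bf Manifold Assumptions.}
Fix $a>0$, and let $\beta(M)=\dim H_*(M;\F_2)$ be the total Betti number. A distribution belongs to $\mathcal P(\tau,b)$ if it has density at least $a$ with respect to volume on a smooth closed connected $d$-manifold $M\subset[0,1]^D$ with reach at least $\tau$ and $\beta(M)\leq b$. We allow $b=\infty$. By \cite[Theorem 4.18]{federer}, the reach condition is equivalent to
\begin{equation}\label{eq:reach}
\dist(x'-x,T_xM)\leq\frac{|x'-x|^2}{2\tau}\qquad\text{for all }x,x'\in M.
\end{equation}

We call this the \emph{unoriented model}. In the \emph{oriented model} $M$ is oriented, each $X_i$ is observed together with its oriented tangent plane, and types and cobordisms are oriented. All statements apply to both models unless we say otherwise. One invariant plays a special role:
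$$\sigma(M)=\begin{cases}\chi(M)\bmod 2&\text{in the unoriented model,}\\ \text{the signature of }M&\text{in the oriented model.}\end{cases}$$
Here $\chi$ is the Euler characteristic, and the signature is zero unless $4$ divides $d$. Our main result, Theorem \ref{thm:main}, says that the functions of $\sigma$ are exactly the invariants that escape the coupon collector.

The two-point lower bound of \cite{minimax} uses manifolds of bounded topology but has no prefactor. The bound of \cite{tight} has the prefactor but needs Betti numbers of order $\tau^{-d}$. Kim and Zhou \cite{kimzhou} obtained the analogous logarithm for Hausdorff loss, and Weinberger \cite{weinberger} discusses the complexity of several other topological inference problems. The recovery guarantees of \cite{nsw,aamari,attali} go through a sample that is dense everywhere on $M$. To our knowledge, neither the logarithmic lower bound under bounded topology nor the exceptional rate for $\sigma$ was known.

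For the lower bounds we show that a surgery, or a change of gluing along a hypersurface, can be hidden in the gaps of the sample. Classical cobordism theory then leaves only $\sigma$ as a candidate for a faster rate. For the upper bound we show that the gaps are unlikely to carry two cycles with nonzero intersection number. This is enough to read $\sigma$ from the visible part of $M$.

\subsection{Lower bounding the minimax risk}

For distinct types $A$ and $B$, let $R_n(A,B)$ be the minimax probability of error in deciding between them, over all $P\in\mathcal P(\tau,\infty)$ whose manifold has one of these two types. Clearly
\begin{equation}\label{eq:test}
R_n(f)\geq R_n(A,B)\qquad\text{if }f(A)\neq f(B)\text{ and }b\geq\max\{\beta(A),\beta(B)\}.
\end{equation}
We call the pair \emph{hard} if there is a constant $C$ such that, for all small $\tau$ and all $n\geq1$,
$$R_n(A,B)\geq\tfrac14\min\{1,\ \tau^{-d}\exp(-Cn\tau^d)\}.$$

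Our hypotheses are assembled from interchangeable pieces. A \emph{switching family} with constant $L\geq 1$ consists of a base $M_*$, finitely many disjoint regions $Q_i\subset\R^D\setminus M_*$, $i\in I$, called \emph{sites}, and two \emph{patches} $G_{i,0},G_{i,1}\subset Q_i$ for each site. The base and the patches are pieces of $d$-manifolds, with fixed orientations in the oriented model, and
$$\vol(M_*)\geq 1/L,\qquad \vol(G_{i,h})\leq L\tau^d.$$
For $\omega\in\{0,1\}^I$ let $M_\omega=M_*\cup\bigcup_iG_{i,\omega_i}$, and let $P_\omega$ be the uniform distribution on $M_\omega$. Two priors $\pi_0,\pi_1$ on $\{0,1\}^I$ \emph{realize} $(A,B)$ if $P_\omega\in\mathcal P(\tau,\infty)$ on both supports, and $M_\omega$ has type $A$ under $\pi_0$ and type $B$ under $\pi_1$. Write $\pi^p$ for the law of a string drawn from $\pi$ after each entry has been erased independently with probability $p$.

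\begin{lemma}\label{lem:erase}
Suppose that $\pi_0,\pi_1$ realize $(A,B)$.
\begin{enumerate}
\item[(a)] With $p=\exp(-2L^2n\tau^d)$, we have $R_n(A,B)\geq\frac12\bigl(1-\TV(\pi_0^p,\pi_1^p)\bigr)-2/n$.
\item[(b)] If the two supports contain strings that differ in $t$ places, then $R_n(A,B)\geq\frac12\exp(-tL^2n\tau^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a Poisson process on $M_\omega$ with intensity $2Ln$ per unit volume. Its law $\mathcal L_{i,h}$ on the patch $G_{i,h}$ gives mass at least $p$ to the empty configuration. The process can therefore be simulated from the erased string alone. We sample the base directly, leave erased sites empty, and draw from $(\mathcal L_{i,h}-p\delta_\emptyset)/(1-p)$ at a site $i$ that shows the symbol $h$.

The expected number of points is at least $2n$. By Chebyshev's inequality there are fewer than $n$ with probability at most $2/n$. Otherwise $n$ of them, chosen at random, have law $P_\omega^n$. A test between $A$ and $B$ with maximal error $R$ thus gives a test between $\pi_0^p$ and $\pi_1^p$ whose two errors sum to at most $2R+4/n$. This sum is at least $1-\TV(\pi_0^p,\pi_1^p)$.

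(b) The two manifolds share a part of volume $v\geq1/L$, and each has volume at most $v+tL\tau^d$. Their uniform distributions therefore dominate a common measure of mass at least $(1+tL^2\tau^d)^{-1}\geq\exp(-tL^2\tau^d)$. The two errors of any test sum to at least the $n$th power of this mass.
\end{proof}

\subsection{Coupon collector lower bounds}

In \cite{tight} the alternative deletes one sphere, and a deleted sphere produces no data. A cut in a connected manifold leaves caps, which the sample is likely to hit. We therefore need priors under which both symbols are common. We use two pairs, each with a parameter $k$.

\begin{itemize}
\item \emph{Row priors} on $k\times k$ matrices. Under $\pi_0$ the rows are independent, and each has a single $1$ in a uniform position. Under $\pi_1$ one uniformly chosen row of such a matrix is set to zero.
\item \emph{Slice priors} on $\{0,1\}^{2k}$. Here $\pi_0$ and $\pi_1$ are uniform on the strings with $k$ and $k+1$ ones, respectively.
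\end{itemize}
As in \cite{tight}, we work directly with the likelihood ratio.

\begin{lemma}\label{lem:priors}
Both pairs satisfy $\TV(\pi_0^p,\pi_1^p)\leq3/\sqrt{kp}$.
\end{lemma}

\begin{proof}
We may assume $kp\geq1$. Let $\Lambda$ be the likelihood ratio on the support of $\pi_0^p$, so that the distance equals $\E_0(1-\Lambda)_+$.

For the row priors, $\Lambda$ is the average of $k$ independent copies of the likelihood ratio $\ell$ of a zero row to a row with one $1$. If a $1$ is visible then $\ell=0$. Otherwise $\ell=k/J$, where $J\geq1$ is the number of erasures in the row. For a zero row $J$ is $\mathrm{Bin}(k,p)$, and a change of measure gives
$$\E_0\ell=1-(1-p)^k,\qquad \E_0\ell^2=\E\Bigl[\frac kJ;\,J\geq1\Bigr]\leq\E\frac{2k}{J+1}\leq\frac2p.$$
Hence $\E_0(1-\Lambda)_+\leq e^{-kp}+\sqrt{2/(kp)}\leq 3/\sqrt{kp}$.

For the slice priors, let $J$ and $J'$ count the erased ones and zeros under $\pi_0$. They are independent $\mathrm{Bin}(k,p)$ variables, and
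$$\Lambda=\frac{\binom{J+J'}{J+1}\big/\binom{2k}{k+1}}{\binom{J+J'}{J}\big/\binom{2k}{k}}=\frac{k+1}{k}\cdot\frac{J'}{J+1}.$$
Thus $(1-\Lambda)_+\leq|J+1-J'|/(J+1)$. Since $\E(J+1-J')^2\leq3kp$ and $\E(J+1)^{-2}\leq2/(kp)^2$, the Cauchy--Schwarz inequality gives the bound $\sqrt{6/(kp)}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $(A,B)$ is realized by a product of $t$ pairs of row or slice priors with parameter $k$, each pair taken in either order. If $k\geq(12t)^4$ and $\tau^{-d}\geq64L^2$, then for all $n$
$$R_n(A,B)\geq\tfrac14\min\bigl\{1,\ k\exp(-(t+4)L^2n\tau^d)\bigr\}.$$
\end{lemma}

\begin{proof}
Let $n_*=\lfloor\tau^{-d}\log k/(4L^2)\rfloor\geq16$. At $n=n_*$ we have $p\geq k^{-1/2}$, so the total variation distance is at most $3tk^{-1/4}\leq1/4$. Lemma \ref{lem:erase}(a) and monotonicity in $n$ give $R_n(A,B)\geq1/4$ for $n\leq n_*$. For $n>n_*$ we have $k\leq\exp(4L^2n\tau^d)$, and the claim follows from Lemma \ref{lem:erase}(b).
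\end{proof}

We will combine this with the following observation. If $k\geq m^\theta$ and $0<\theta\leq1$, then
\begin{equation}\label{eq:power}
\min\{1,ke^{-x}\}\geq\min\{1,me^{-x/\theta}\}^\theta\geq\min\{1,me^{-x/\theta}\}.
\end{equation}

\subsection{Hiding a change of topology}\label{sec:hide}

Let $N$ be a closed $d$-manifold, not necessarily connected. A \emph{move} on $N$ is one of two operations.
\begin{itemize}
\item A \emph{surgery} replaces an embedded $S^{j-1}\times \mathbb D^q$ by $\mathbb D^j\times S^{q-1}$. Here $j+q=d+1$ and $j\geq1$, and we always require $q\geq2$.
\item A \emph{regluing} cuts $N$ along a closed two-sided hypersurface $F$, possibly disconnected, and joins the two sides by a diffeomorphism $\phi$ of $F$.
\end{itemize}
In the oriented model, moves are required to respect orientations.

We turn moves into switching families, using a small parameter $\delta$. The manifolds below lie in a fixed bounded set and have bounded volume. Their bases have volume bounded below, their patches have volume $O(\delta^d)$, and they satisfy
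\begin{equation}\label{eq:regular}
\dist(x'-x,T_xM_\omega)\leq C|x'-x|^2/\delta
\end{equation}
with $C$ independent of $\delta$ and $\omega$. A fixed homothety then puts them in the unit cube with volume at most $1/a$. Taking $\delta$ to be a suitable constant multiple of $\tau$ gives \eqref{eq:reach}, and we obtain switching families whose constant $L$ does not depend on $\tau$.

Inequality \eqref{eq:regular} is local, because it is trivial for $|x-x'|\geq\delta/C$. It holds for a fixed compact manifold scaled by $\delta$. By Taylor's formula it is preserved, with a new constant, under bi-Lipschitz maps with bounded second derivatives.

\medskip\noindent
{\bf Surgeries.}
Suppose that $N\subset\R^D$. A \emph{handle} is a smooth embedding
$$\Phi:\{(x,y)\in\R^j\times\R^q:|x|\leq2,\ |y|\leq2\}\to\R^D\qquad\text{with }\Phi^{-1}(N)=\{|x|=1\}.$$
It specifies a surgery on $N$. We work in the coordinates $(x,y)$.

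Let $\gamma$ be the boundary of the quadrant $\{(u,v):u\geq0,\ v\geq1\}$, with its corner smoothed inside $[0,\frac12]\times[1,\frac32]$. Put $k=\lceil\delta^{-1/2}\rceil$. Choose $10\delta$-separated points $x_1,\ldots,x_k$ with $|x_i|\leq\frac12$, and $10\delta$-separated points $y_1,\ldots,y_k$ with $|y_l|\leq1$.

We first perform $k$ parallel copies of the surgery. For each $l$, replace the part of $N$ in $\{|y-y_l|\leq3\delta\}$ by the thin tube
$$T_l=\Bigl\{(x,y):\ |y-y_l|\leq3\delta,\ \ \Bigl(\frac{1-|x|}{\delta},\frac{|y-y_l|}{\delta}\Bigr)\in\gamma\Bigr\}.$$
Over $\{|x|\leq1-\delta\}$ this is the cylinder $|y-y_l|=\delta$. Each tube gets $k$ sites
$$Q_{li}=\{|x-x_i|\leq3\delta,\ |y-y_l|\leq2\delta\}.$$
Patch $0$ is $T_l\cap Q_{li}$, and patch $1$ is
$$\Bigl\{(x,y)\in Q_{li}:\ \Bigl(1-\frac{|y-y_l|}{\delta},\frac{|x-x_i|}{\delta}\Bigr)\in\gamma\Bigr\}.$$
Both patches are smooth, and they agree where $|x-x_i|\geq2\delta$.

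Switching exactly one site of $T_l$ to patch $1$ undoes the $l$th surgery. Indeed, the rest of the tube is a collar $S^{j-1}\times S^{q-1}\times[0,1]$, and patch $1$ glues $S^{j-1}\times\mathbb D^q$ back by the original identification. Consequently, up to diffeomorphism,
\begin{center}
\emph{the row prior $\pi_0$ leaves $N$ unchanged, and $\pi_1$ performs the surgery once.}
\end{center}
In the chart, $M_\omega$ bounds a region containing $\{|x|>1\}$. In the oriented model this gives every piece an orientation that does not depend on $\omega$.

The patches are translates of two fixed sets scaled by $\delta$. The total volume added or removed is $O(k\delta^{q-1}+k^2\delta^d)=o(1)$, since $q\geq2$. To check \eqref{eq:regular} on a tube, dilate by $1/\delta$. The tube becomes a fixed cylinder away from its ends. Near its ends, polar coordinates in $x$ and $y-y_l$, at radii at least $1$, identify it locally with $\gamma\times\R^{d-1}$ with uniform bounds. Applying the fixed map $\Phi$ preserves \eqref{eq:regular}, and all changes occur at a fixed positive distance from the part of $N$ outside the chart.

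\medskip\noindent
{\bf Regluings.}
Here $D\geq2d+1$. A \emph{neck} of $N\subset\R^D$ is a translate of the solid cylinder $[-3,3]\times\{z\in\R^{D-1}:|z|\leq2\}$ that meets $N$ in $[-3,3]\times F$, where $F\subset\{|z|<1\}$ is a closed $(d-1)$-manifold. A \emph{block} is a cobordism from $F$ to $F$ that is embedded in $[0,1]\times\{|z|<1\}$ and agrees with $G_0=[0,1]\times F$ near both ends. By the relative Whitney embedding theorem \cite{hirsch}, every cobordism from $F$ to $F$, with its boundary identifications, can be embedded as a block.

Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $[-2,2]$ and equals $1$ outside $[-\frac52,\frac52]$. We narrow the neck to
$$\{(s,\rho(s)z):\ |s|\leq3,\ z\in F\},\qquad\rho=\delta+(1-\delta)\psi.$$
Fix two blocks $G_-,G_+$ and an integer $k$ with $3k\delta\leq1$. The middle of the neck contains $3k$ consecutive copies of $\delta G_0$. Replace the first $k$ by copies of $\delta G_-$. The other $2k$ are the sites, with patch $0$ a copy of $\delta G_0$ and patch $1$ a copy of $\delta G_+$.

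The volume conditions are clear. Inequality \eqref{eq:regular} holds along the blocks, since only finitely many pairs of consecutive blocks occur. Near any other point, with first coordinate $s_0$, dilate by $1/\rho(s_0)\leq1/\delta$. The neck becomes the image of $\R\times F$ under $(s,z)\mapsto(s,\tilde\rho(s)z)$, where $\tilde\rho(s)=\rho(s_0+\rho(s_0)s)/\rho(s_0)$. As $\tilde\rho(0)=1$ and $\tilde\rho',\tilde\rho''$ are uniformly bounded, \eqref{eq:regular} holds there too. None of the constants depends on $k$.

If $G_+$ and $G_-$ are the mapping cylinders of $\phi$ and $\phi^{-1}$, the twists cancel in pairs. Then
\begin{center}
\emph{the slice prior $\pi_0$ leaves $N$ unchanged, and $\pi_1$ reglues it by $\phi$.}
\end{center}

\begin{lemma}\label{lem:hard}
Consider finitely many disjoint moves on a closed $d$-manifold $N$. Let $A$ result from some of them, possibly none, and let $B$ result from the others. Suppose that $A$ and $B$ are connected and of distinct types. Then $(A,B)$ is hard in each of the following cases:
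\begin{enumerate}
\item[(a)] $N\subset\R^D$, and the moves are surgeries along disjoint handles;
\item[(b)] $D\geq2d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b) we first embed $N$ so that the moves have disjoint necks and handles. For each regluing, embed $F$ in the unit ball of $\R^{D-1}$, and map a collar $[-4,4]\times F$ straight through its own solid cylinder. The complement of the cylinders is $(D-2)$-connected. The map therefore extends over the rest of $N$ within that complement, and general position makes it an embedding.

For a surgery along $\iota:S^{j-1}\times\mathbb D^q\to N$, choose a unit normal field $\nu$ of $N$ over the image of $\iota$. It exists because $D-d>j-1$. Set $\Phi(x,y)=\iota(x/|x|,y)+(|x|-1)\nu$ for $|x|$ near $1$. Since $j+d<D$, we can extend $\Phi(\cdot,0)$ to an embedded $j$-disc whose interior misses $N$, the cylinders and the other discs. The frame $\partial_y\Phi$ extends to a normal frame over the disc, because the space of $q$-frames in $\R^{D-j}$ is $(D-d-2)$-connected and $j-1\leq D-d-2$. Thickening the disc along this frame and reparametrizing gives a handle.

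In both cases, carry out the constructions above in every handle and neck, with $k=\lceil\delta^{-1/2}\rceil$. Under the hypothesis $A$, use $\pi_1$ for the moves that produce $A$ and $\pi_0$ for the others, independently. Under $B$ do the opposite. These product priors realize $(A,B)$. For small $\tau$ we have $k\geq\tau^{-1/3}$, so Lemma \ref{lem:lower} and \eqref{eq:power} finish the proof.
\end{proof}

For example, $\Phi(x,y)=(x\sqrt{1-|y|^2/9},\,y/3)$ with $j=1$ is a handle of the unit sphere in $\R^{d+1}$. Thus $S^d$ and $S^1\times S^{d-1}$ form a hard pair for every $D>d$. The rate of \cite{tight} therefore holds already for connected manifolds with $b=4$.

To see how far moves can take us, we use the following classical result.

\begin{lemma}[Conner and Floyd \cite{cf}; Neumann \cite{neumann}]\label{lem:fiber}
A closed manifold is cobordant to a fiber bundle over $S^1$ if and only if its Euler characteristic is even. A closed oriented manifold is oriented cobordant to a fiber bundle over $S^1$ if and only if its signature is zero.
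\end{lemma}

\begin{lemma}\label{lem:chain}
Let $D=d+1$ or $D\geq2d+1$. Any two types $A,B$ with $\sigma(A)=\sigma(B)$ are joined by a finite sequence of types in which consecutive terms form hard pairs.
\end{lemma}

\begin{proof}
Repeated consecutive terms can be dropped, so we allow them.

Let $D\geq 2d+1$, and suppose first that $A$ and $B$ are cobordant. By discarding closed components and taking an interior connected sum, we may assume that the cobordism is connected. It then has a Morse function $h$ with distinct critical values, ordered by index, and with all indices in $\{1,\ldots,d\}$ \cite[Sections 3, 4 and 8]{milnor}. Passing upward through a critical point of index $j\leq d-1$ is a surgery with $q=d+1-j\geq2$. Passing downward through one of index $d$ is a surgery with $q=d\geq2$. Such surgeries preserve connectedness, and every regular level is reached by them from $A$ or from $B$. Hence all regular levels are connected, and Lemma \ref{lem:hard}(b) applies to consecutive levels.

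In general, Lemma \ref{lem:fiber} shows that $B\sqcup(-A)$ is cobordant to the mapping torus $T_\phi$ of a diffeomorphism $\phi$ of a closed $(d-1)$-manifold $F$. In the oriented model $F$ is oriented and $\phi$ preserves its orientation. Let $N$ be the connected sum of $A$ with all components of $S^1\times F$, formed away from $\{1\}\times F$. Let $N'$ be the regluing of $N$ along $\{1\}\times F$ that turns $S^1\times F$ into $T_\phi$. Both manifolds are connected, because $N$ stays connected when it is cut. Lemma \ref{lem:hard}(b) applies to $(N,N')$. Moreover $N$ is cobordant to $A$, and $N'$ is cobordant to $A\sqcup T_\phi$ and hence to $B$. The previous paragraph completes the sequence.

Now let $D=d+1$. It suffices to join $A$ to $S^d$. The hypersurface $A$ bounds a compact connected domain, and after a reflection it carries the boundary orientation. Removing a small ball gives a cobordism inside $\R^{d+1}$ from $S^d$ to $A$. Choose $h$ on it as above. Near a critical point there are coordinates in which $h=h_0-|x|^2+|y|^2$. For small $\eta$, the map $(x,y)\mapsto(\eta\sqrt{1+|y|^2}\,x,\ \eta y)$ is a handle of the level $h=h_0-\eta^2$, and its surgery gives the next level. For index $d$ we use $-h$ instead. Lemma \ref{lem:hard}(a) now applies.
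\end{proof}

\subsection{Upper bounding the minimax risk}

In this subsection and the next, $D>d$ is arbitrary and lengths are measured in units of $\tau$. Thus $M$ has reach at least $1$ and the density is at least $a\tau^d$. Implied constants depend only on $d$, and $r>0$ is a small constant chosen in terms of them. We allow each observed point to be displaced arbitrarily by at most $r^2$, and we write $S$ for the observed set.

Let $\pr$ be the nearest point projection onto $M$, and let $\Pi_x$ be the orthogonal projection onto the normal space at $x\in M$. We use the following standard facts \cite{federer,nsw,aamari}. The second fundamental form has norm at most $1$. For $x\in M$ and $s\leq1/4$, the part of $M$ in the open ball $\Ball(x,s)$ has volume $\Theta(s^d)$, and its tangent planes, with their orientations if present, are within $O(s)$ of one another.

We reconstruct only the visible part of $M$. The reconstruction is the implicit one of Cheng and Chiu \cite{chengchiu}. Since they assume a sample that is dense everywhere, we prove the local statement that we need.

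Call $z\in S$ an \emph{anchor} if there are $z_1,\ldots,z_d\in S$ such that the Gram matrix of the vectors $(z_i-z)/r$ has all its eigenvalues in $(\frac12,2)$. For the first such tuple, let $\hat\Pi_z$ be the projection onto the orthogonal complement of these vectors. Choose greedily a maximal $r$-separated set $Z$ of anchors, and let $Z^s=\bigcup_{z\in Z}\Ball(z,s)$.

Fix a smooth function $\zeta\geq0$ that equals $1$ on $[0,5]$ and $0$ on $[6,\infty)$. For $y\in Z^{5r}$, let the weights $w_z(y)$, $z\in Z$, be proportional to $\zeta(|y-z|/r)$ and sum to $1$. Put $\mu(y)=\sum_zw_z(y)z$, and let $\hat\Pi(y)$ be the spectral projection of $\sum_zw_z(y)\hat\Pi_z$ for the eigenvalues above $\frac12$. Define
$$g(y)=\hat\Pi(y)\,(y-\mu(y)),\qquad\hat M=\{y\in Z^{3r}:g(y)=0\}.$$

\begin{lemma}\label{lem:recon}
The map $\pr$ is a diffeomorphism from $\hat M$ onto an open set $U\subset M$. This set contains every point of $M$ at distance less than $r$ from an anchor. In the oriented model, the data determine the orientation of $\hat M$ that corresponds to that of $U$.
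\end{lemma}

\begin{proof}
Let $y\in Z^{5r}$ and $x=\pr(y)$. By the volume bounds, only $O(1)$ points of $Z$ lie within $6r$ of $y$, so $\sum_z|\nabla w_z(y)|=O(1/r)$. Each such point $z$, and each of its companions $z_i$, is within $O(r)$ of $x$ and within $r^2$ of $M$. By \eqref{eq:reach}, both $\Pi_x(z-x)$ and $\Pi_x(z_i-x)$ are $O(r^2)$. The condition on the Gram matrix then gives $\hat\Pi_z=\Pi_x+O(r)$ in operator norm. Using $\sum_z\nabla w_z=0$ and the spectral gap, we obtain
\begin{align*}
\hat\Pi(y)&=\Pi_x+O(r),&\mu(y)-x&=O(r),&\Pi_x(\mu(y)-x)&=O(r^2),\\
\nabla\hat\Pi(y)&=O(1),&\nabla\mu(y)&=O(1),&\Pi_x\nabla\mu(y)&=O(r).
\end{align*}
It follows that
\begin{equation}\label{eq:g}
g(y)=y-x+O(r^2),\qquad\nabla g(y)=\Pi_x+O(r).
\end{equation}
In particular, every $y\in\hat M$ is within $O(r^2)$ of $M$, and $\pr(y)\in Z^{4r}$.

Fix $x\in M\cap Z^{4r}$. By \eqref{eq:g}, the map $v\mapsto v-\Pi_xg(x+v)$ is a contraction of the normal disc $\{|v|\leq r/2\}$ into itself. Its fixed point $v(x)=O(r^2)$ is smooth in $x$, by the implicit function theorem. Since $\Pi_x$ is injective on the range of $\hat\Pi(x+v)$, the point $x+v(x)$ is the unique zero of $g$ on this disc. Therefore $\hat M$ is the graph of $v$ over the open set
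$$U=\{x\in M\cap Z^{4r}:\ x+v(x)\in Z^{3r}\}\supset M\cap Z^{2r}.$$
Every anchor lies in $Z^r$, so the first two claims follow.

The tangent plane of $\hat M$ at $y$ lies in the kernel of $\nabla g(y)$, so it is within $O(r)$ of $T_xM$. Also $\nabla\pr(y)=I-\Pi_x+O(r^2)$. The required orientation at $y$ is thus the one close to the oriented plane observed at a nearest data point.
\end{proof}

Once the finitely many discrete choices above are fixed, compact parts of $\hat M$ persist under small perturbations of the data. This gives the measurability of the estimators below.

\subsection{Coupon collector upper bound}

Let $V$ be a maximal $r^2$-separated subset of $M$. The balls $\Ball(v,r^2/2)$, $v\in V$, are disjoint, and each has probability at least $\alpha=c_d\,a\tau^d$ for some $c_d>0$. Call $v$ \emph{vacant} if its ball contains none of the undisplaced points $X_i$. Any $s$ given points of $V$ are all vacant with probability at most $e^{-sn\alpha}$. For $\Gamma\subset V$ put
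$$W_\Gamma=M\cap\bigcup_{v\in\Gamma}\Ball(v,2r),$$
and let $W$ be the set obtained when $\Gamma$ consists of all vacant points. Then
\begin{equation}\label{eq:cover}
M=U\cup W.
\end{equation}
Indeed, if $x\in M\setminus W$, every point of $M$ within $r$ of $x$ is within $3r^2$ of $S$. Apply this to $x$ and to the points $\exp_x(re_i)=x+re_i+O(r^2)$, where $e_1,\ldots,e_d$ is an orthonormal tangent basis. We find an anchor within $3r^2$ of $x$, so $x\in U$.

Since $|V|\leq1/\alpha$, a union bound gives
\begin{equation}\label{eq:union}
\mathbb P(W\neq\emptyset)\leq\alpha^{-1}e^{-n\alpha}.
\end{equation}
For $\sigma$ we need much less than $W=\emptyset$. Let $H=H_*(M;\F)$, where $\F=\F_2$ in the unoriented model and $\F=\mathbb Q$ in the oriented model. Then $\dim H\leq b$, and the intersection number is a nondegenerate pairing on $H$. For an open set $Y\subset M$, let $H_Y\subset H$ be the image of $H_*(Y;\F)$. Call $Y$ \emph{isotropic} if the pairing vanishes on $H_Y$.

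\begin{lemma}\label{lem:iso}
The probability that $W$ is not isotropic is at most $C_d\,b\,e^{-n\alpha}$.
\end{lemma}

\begin{proof}
Join two points of $V$ if their distance is less than $4r$. Closed neighborhoods in this graph have at most $\Delta$ vertices, where $\Delta$ depends only on $d$. Say that two vertex sets are \emph{separated} if they are disjoint and no edge joins them. The corresponding sets $W_\Gamma$ are then disjoint, so their classes have intersection number zero. Call a connected set $\Gamma$ \emph{essential} if $W_\Gamma$ is not isotropic. If $W$ is not isotropic, some component of the vacant subgraph is essential.

There are at most $b$ pairwise separated essential sets. To see this, choose classes $u_i,u_i'$ carried by the $i$th set with $u_i\cdot u_i'\neq0$. Since $u_i\cdot u_l'=0$ for $i\neq l$, the $u_i$ are linearly independent.

Fix $s\geq1$, and take a maximal family of pairwise separated essential sets of size $s$. Every essential set of size $s$ meets the closed neighborhood of their union, which has at most $bs\Delta$ vertices. A given vertex lies in at most $\Delta^{2s}$ connected sets of size $s$, as one sees by walking around a spanning tree. So there are at most $b(2\Delta^3)^s$ essential sets of size $s$, however large $V$ is. The probability that some essential set is entirely vacant is therefore at most
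$$b\sum_{s\geq1}(2\Delta^3e^{-n\alpha})^s\leq4\Delta^3be^{-n\alpha},$$
provided that $2\Delta^3e^{-n\alpha}\leq\frac12$. Otherwise the right side exceeds $1$.
\end{proof}

The next lemma is a form of the duality argument behind Novikov's additivity of the signature (see \cite{sk} for its role in cutting and pasting).

\begin{lemma}\label{lem:witt}
Suppose that $M=U\cup W$, with $U,W$ open and $W$ isotropic. Then
$$H_U^\perp\subset H_W\subset H_U.$$
In the unoriented model with $d$ even, the intersection form on $H_{d/2}(U;\F_2)$ has rank congruent to $\chi(M)$ modulo $2$. In the oriented model with $4\mid d$, the intersection form on $H_{d/2}(U;\mathbb Q)$ has the same signature as $M$.
\end{lemma}

\begin{proof}
Let $u\in H_W^\perp$ be homogeneous. Its Poincar\'e dual vanishes on the homology of $W$. As $\F$ is a field, the dual is represented by a cocycle that vanishes on all singular simplices in $W$. Subdivide a fundamental cycle of $M$ so that each simplex lies in $U$ or in $W$. Its cap product with this cocycle is a cycle in $U$ that represents $u$. Hence $H_W^\perp\subset H_U$. Taking orthogonal complements and using isotropy gives $H_U^\perp\subset H_W\subset H_W^\perp\subset H_U$.

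Let $Y=H_U\cap H_{d/2}(M;\F)$, and take complements within $H_{d/2}(M;\F)$. Then $Y^\perp\subset Y$. The form on $H_{d/2}(U;\F)$ is pulled back from $Y$, so its nondegenerate part is $Y/Y^\perp$. Its rank is $\dim H_{d/2}(M;\F)-2\dim Y^\perp$, which has the parity of $\chi(M)$ by Poincar\'e duality. Over $\mathbb Q$, the symmetric form of $M$ is the orthogonal sum of $Y/Y^\perp$ and $\dim Y^\perp$ hyperbolic planes, so the signatures agree.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
Let $d\geq2$, and let $D=d+1$ or $D\geq2d+1$. For a nonconstant invariant $f$, put
$$m=\begin{cases}\min(b,\tau^{-d})&\text{if $f$ is a function of $\sigma$,}\\ \tau^{-d}&\text{otherwise.}\end{cases}$$
There are positive constants $c,C,\tau_0,b_0$, depending only on $f,d,D,a$, such that
$$\tfrac14\min\bigl\{1,\ m\exp(-Cn\tau^d)\bigr\}\ \leq\ R_n(f)\ \leq\ C\,m\exp(-cn\tau^d)$$
for all $\tau\leq\tau_0$, all $b_0\leq b\leq\infty$ and all $n\geq1$. Consequently, uniformly in $0<\epsilon\leq1/8$,
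$$n_f(\epsilon)=\Theta\left(\frac1{\tau^d}\log\frac m\epsilon\right).$$
The upper bound holds for every $D>d$, with constants that depend only on $d$ and $a$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $W$ is empty, then $\hat M$ has the type of $M$, by \eqref{eq:cover} and Lemma \ref{lem:recon}. So by \eqref{eq:union} the estimator $f(\hat M)$, defined arbitrarily unless $\hat M$ is a nonempty closed manifold, has risk at most $\alpha^{-1}e^{-n\alpha}$.

Suppose that $f$ is a nonconstant function of $\sigma$. Then $d$ is even in the unoriented model and divisible by $4$ in the oriented model. Let $\hat\sigma$ be the parity of the rank, respectively the signature, of the intersection form on $H_{d/2}(\hat M;\F)$. By \eqref{eq:cover} and Lemmas \ref{lem:recon} and \ref{lem:witt}, we have $\hat\sigma=\sigma(M)$ whenever $W$ is isotropic. Lemma \ref{lem:iso} bounds the risk by $C_dbe^{-n\alpha}$. We use whichever estimator has the smaller bound.

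\emph{Lower bound when $f$ is not a function of $\sigma$.} There are two types with the same $\sigma$ and different values of $f$. In the sequence given by Lemma \ref{lem:chain}, some hard pair $(A,B)$ has $f(A)\neq f(B)$. Apply \eqref{eq:test} with $b_0=\max\{\beta(A),\beta(B)\}$.

\emph{Lower bound when $f$ is a function of $\sigma$.} Closed hypersurfaces bound, so they all have $\sigma=0$. Hence $D\geq2d+1$. Let $E=\mathbb{RP}^d$ in the unoriented model and $E=\mathbb{CP}^{d/2}$ in the oriented model. Then $\sigma(E)=1$, and $\sigma$ is additive under connected sums. Since $f$ is not constant, there is a type $N$ such that $f$ takes different values at $\sigma=\sigma(N)$ and at $\sigma=\sigma(N)+1$.

Embed $N$ with a neck along a small sphere $F=S^{d-1}$, as in the proof of Lemma \ref{lem:hard}. Use the blocks $G_\pm=G_0\,\#\,(\pm E)$ and take $k=\lceil m^{1/(2d)}\rceil$. The slice priors realize the types
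$$A=N\,\#\,k(-E)\,\#\,kE\qquad\text{and}\qquad B=A\,\#\,E.$$
We have $f(A)\neq f(B)$, and both total Betti numbers are at most $\beta(N)+(2k+1)(d+1)$. If $b_0$ is large and $\tau_0$ is small, this is at most $b$, the condition $3k\delta\leq1$ holds, and Lemma \ref{lem:lower} applies with $t=1$. The constant $L$ does not depend on $k$. The bound now follows from \eqref{eq:test} and \eqref{eq:power}.

The formula for $n_f(\epsilon)$ follows by solving both bounds for $n$.
\end{proof}

The sequence in Lemma \ref{lem:chain} passes through auxiliary types, so Theorem \ref{thm:main} does not settle the problem of testing between two given types. In low dimensions we can settle that too. Let $w_1\in H^1(M;\F_2)$ be the first Stiefel--Whitney class, which records whether a loop reverses orientation. We say that $w_1$ \emph{lifts} if it is the reduction of an integral class. The same condition appears in the study of $3$-manifolds covered by two charts \cite{atlas}.

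\begin{theorem}\label{thm:pairs}
In the unoriented model, let $d\in\{2,3\}$ and $D\geq2d+1$, and let $A,B$ be distinct types. Suppose that
\begin{enumerate}
\item[(i)] $d=2$ and $\chi(A)\not\equiv\chi(B)\pmod2$, or
\item[(ii)] $d=3$, one of the types is orientable, and $w_1$ of the other does not lift.
\end{enumerate}
Then there are $c,C>0$ such that $\frac12\exp(-Cn\tau^d)\leq R_n(A,B)\leq C\exp(-cn\tau^d)$ for all small $\tau$ and all $n$. Every other pair is hard.
\end{theorem}

\begin{proof}
For the lower bound in (i) and (ii), give $S^d$ a neck with a single site, whose patches are the blocks $G_0\,\#\,A$ and $G_0\,\#\,B$ scaled by $\delta$. Then apply Lemma \ref{lem:erase}(b). The upper bound in (i) follows from Theorem \ref{thm:main}.

In case (ii) we test whether $\hat M$, or equivalently $U$, is orientable. If $M$ is orientable then so is $U$. Conversely, suppose that $U$ is orientable and $W$ is isotropic. Then $w_1$ vanishes on $H_U$, and by Lemma \ref{lem:witt} also on $H_W$. By the Mayer--Vietoris sequence, $w_1$ is the coboundary of a class in $H^0(U\cap W;\F_2)$. Every such class is the reduction of an integral class, so $w_1$ lifts. The test can therefore fail only if $W$ is not isotropic, and Lemma \ref{lem:iso} applies.

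For the remaining pairs we use Lemma \ref{lem:hard}(b). Two surfaces whose Euler characteristics have the same parity both arise from $N=S^2$, or both from $N=\mathbb{RP}^2$, by connected sums with tori and Klein bottles. These sums are surgeries on $0$-spheres, and they can be placed in disjoint discs.

Let $d=3$, and suppose that $A$ and $B$ are both orientable or both nonorientable. After stabilization they have Heegaard splittings of the same genus, and all four handlebodies are diffeomorphic \cite[Chapter 2]{hempel}. So $B$ is a regluing of $A$.

Finally, suppose that $A$ is orientable, $B$ is not, and $w_1(B)$ lifts. Represent a lift by a smooth map $B\to S^1$. A regular fiber is a two-sided orientable surface $F$ with orientable complement. If a component of $F$ has different components of $B\setminus F$ on its two sides, we may discard it and the complement stays orientable. We may thus assume that $B\setminus F$ is connected.

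Let $N$ be the disjoint union of $B$ and one $3$-sphere for each component $F_i$ of $F$. In the $i$th sphere choose a Heegaard surface $F_i'$ diffeomorphic to $F_i$. Reglue $N$ by a diffeomorphism that exchanges $F_i$ and $F_i'$ for every $i$. This caps both sides of every $F_i$ with handlebodies, and produces a closed connected orientable manifold $B'$.

By the Lickorish--Wallace theorem \cite{lickorish}, any two closed connected orientable $3$-manifolds are related by Dehn surgery on a link. Choose a link in $B'$ that gives $A$. By general position we may isotope it off the handlebodies. Dehn surgery is a regluing along tori, so $A$ results from $N$ by one regluing, along the union of these tori, the $F_i$ and the $F_i'$. On the other hand, $B$ results from $N$ by taking connected sums with the spheres. These are surgeries on $0$-spheres, which can be chosen disjoint from all the surfaces above. Hence $(A,B)$ is hard.
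\end{proof}

\section{Discussion}

The logarithm found in \cite{tight} does not depend on the large homology of the example used there. Telling a sphere from a torus, or a torus from a Klein bottle, takes order $\tau^{-d}\log(1/\tau)$ points, as many as recovering the entire diffeomorphism type. Telling a projective plane from any of these three surfaces takes only order $\tau^{-d}$ points. For hypersurfaces, and for odd $d$ with $D\geq2d+1$, the invariant $\sigma$ vanishes and every nonconstant invariant pays the logarithm.

All our lower bounds use uniform distributions. They carry over to the additive and clutter noise models of \cite{minimax}, because such noise can be simulated from noiseless data. The upper bounds, as proved, tolerate arbitrary displacements of the points by a small constant multiple of $\tau$.

Three questions remain open. The constants in the exponents of our upper and lower bounds differ. For $d+2\leq D\leq2d$ the upper bounds and the hard pair $(S^d,S^1\times S^{d-1})$ remain valid, but we do not know whether embedding obstructions create further exceptional invariants. Finally, we have not classified the hard pairs for $d\geq4$. Theorem \ref{thm:pairs} shows that hardness is not transitive: the nonorientable $S^2$-bundle over $S^1$ forms a hard pair with both $S^3$ and $\mathbb{RP}^2\times S^1$, yet these two can be told apart without the logarithm.

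\end{document}
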